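# Nearly instance-optimal estimation of the order of a univariate Gaussian location mixture

Claude

*Autonomous unpublished manuscript*

We consider mixtures of univariate Gaussian distributions with a known common variance. If a mixture lies at Hellinger distance $h$ from the mixtures of lower order, a constant multiple of $h^{-2}$ observations is needed to tell it apart from them. We show that counting the eigenvalues of one normalized empirical Hankel matrix finds the order with $h^{-2}$ observations, up to a universal power of $\log(10/h)$. This holds at every finite mixture, with no condition on the order, the means, the weights or the separation, and no mixture is ever fitted. The result rests on an approximation theorem: up to logarithmic factors, the Hellinger distance to the mixtures of $p$ populations is the Euclidean norm of the eigenvalues, beyond the $p$th, of an explicit Hankel operator. We also show that some logarithmic loss in the sample size is unavoidable, and that the approximation theorem fails in dimension two.

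*Keywords:* Hankel operator; Hellinger distance; instance optimality; mixture models; order estimation

## 1. Introduction

How many observations does it take to count the populations in a given mixture, and can they be counted without being estimated?

Let $\varphi$ be the standard Gaussian density, and write $q_\nu=\nu*\varphi$ for a finite measure $\nu$ on $\mathbb R$. We observe independent variables $X_1,\dots,X_n$ whose distribution $Q$ has density

$$q=q_\mu,\qquad \mu=\sum_{i=1}^r w_i\delta_{\theta_i},$$

with distinct means $\theta_i$ and positive weights $w_i$. All the parameters are unknown, and the target is the order $r$. Put $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$ and, for $p\ge1$,

$$h_p(Q)=\inf\{d_H(q,q_\nu):\ \nu\text{ is a probability with at most }p\text{ atoms}\}.$$

For $r\ge2$ let $h(Q)=h_{r-1}(Q)$. With far fewer than $h(Q)^{-2}$ observations, even a test designed for this particular $Q$ cannot distinguish it from some mixture of lower order.

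We construct an estimator of $r$ with three properties.

(1) At every $Q$ it needs only $h(Q)^{-2}$ observations, up to a universal power of the logarithm of this number.

(2) Neither the estimator nor its guarantee involves a bound on the order, the means, the weights or the distances between the means.

(3) It requires only the eigenvalues of one band matrix.

We now recall earlier work. Lindsay (1989) used the fact that the order is the rank of a Hankel matrix of moments. Dacunha-Castelle and Gassiat (1997) turned this into a penalized estimator for many families of mixtures. Their estimator is consistent without a prior bound on $r$ and estimates no mixing parameter, but the constants in its exponential error bound depend on $Q$. They suggested following it with a likelihood test. This raises the question of how much information a rank criterion loses. Property (1) says that, in the Gaussian location model, a suitably normalized criterion loses only logarithmic factors.

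Penalized likelihood is consistent (Keribin 2000; Gassiat and van Handel 2013), and Chambaz (2006) studied its error exponents. These are asymptotic results for a fixed $Q$. Tests between Hellinger balls (Birgé 1983) are adapted to the distance $h(Q)$, but they search over the mixing parameters, and their usual bounds grow with the dimension of the model. Kwon and Mbakop (2021) estimated the order of a nonparametric multivariate mixture by thresholding singular values. Blanc, Canonne and Waingarten (2025) gave an instance-optimal test of one known Poisson distribution against Poisson mixtures.

The closest results are those of Liu and Zhang (2024) and Gassiat and Naulet (2026), who threshold the spectrum of a matrix or an operator built from the empirical characteristic function. Liu and Zhang find the optimal power of the separation at a fixed order, when all the means merge and when only two do. Gassiat and Naulet treat at most $K$ populations, with weights at least $w$ and separation at least $\Delta\le K^{-1/2}$. They show that the minimax error exponent is $w^2(K^{1/2}\Delta)^{4K-4}$, up to a factor $e^{O(K)}$. Their result holds in every dimension and has no logarithmic loss for fixed $K$, so ours does not contain it. On the line, we replace the worst case over a class by the individual mixture, allow every configuration of means and weights, and lose no factor depending on the order.

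The main difficulty is to show that a small eigenvalue forces the existence of a nearby mixture with fewer populations. Ma, Wu and Yang (2024) used eigenvalues of moment matrices in the other direction, to bound approximation errors from below. The model for our converse is the theorem of Adamyan, Arov and Krein (1971) on Hankel operators in the Hardy space; Hankel forms with a Gaussian weight were studied by Janson, Peetre and Rochberg (1987). Order estimation imposes three requirements at once. The approximating measure must be positive, it must not have even one extra atom, and the norm must depend on $Q$.

Section 2 gives the approximation theorem and the estimator. Section 3 contains examples, and Section 4 describes the limits of the method. All proofs are in Section 5.

## 2. General method of estimation

For the moment let $\mu$ be any probability on $\mathbb R$. Let $T_Q$ be the operator on $L^2(\mathbb R)$ with kernel

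$$T_Q(x,y)=e^{-(x-y)^2/8}\,\frac{q\{(x+y)/2\}}{\{q(x)q(y)\}^{1/4}}. \tag{1}$$

With $\psi=\varphi^{1/2}$ we have

$$e^{-(x-y)^2/8}q\Big(\frac{x+y}2\Big)=\int\psi(x-\theta)\psi(y-\theta)\,d\mu(\theta)=\psi(x)\psi(y)\int e^{\theta(x+y)/2-\theta^2/2}\,d\mu(\theta). \tag{2}$$

Thus $T_Q$ is a Hankel kernel of exponential moments, normalized on both sides. It is non-negative, its rank is the number of support points of $\mu$, and its Hilbert–Schmidt norm is at most 3 by (5) below. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues and put

$$\varepsilon_p=\Big(\sum_{j>p}\lambda_j^2\Big)^{1/2}.$$

**Theorem 1.** *There is a universal constant $A$ such that, for every $p\ge1$ and every probability $\mu$ on $\mathbb R$ with more than $p$ support points,*

$$L^{-A}\varepsilon_p\le h_p(Q)\le L^A\varepsilon_p,\qquad L=\log(30p/\varepsilon_p).$$

To estimate the order we put (1) on a grid and replace $q$ by a kernel estimate. Let $m=\lceil\log n\rceil$. With $P_k$ the Legendre polynomials, define

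$$K(t)=\mathbf 1_{\{|t|\le1\}}\sum_{k=0}^m\big(k+\tfrac12\big)P_k(0)P_k(t),\qquad \hat q(x)=\frac mn\sum_{t=1}^nK\{m(X_t-x)\}.$$

Choose a threshold $l>0$. Put $\hat\rho=\max(\hat q,0)+l^2$ and $x_i=i/m^4$ for $i\in\mathbb Z$, and let

$$\hat H_{ij}=m^{-4}\,\mathbf 1_{\{|x_i-x_j|\le m\}}\,e^{-(x_i-x_j)^2/8}\,\frac{\hat q\{(x_i+x_j)/2\}}{\{\hat\rho(x_i)\hat\rho(x_j)\}^{1/4}}.$$

This symmetric band matrix has $O(nm^5)$ non-zero rows, however dispersed the data are. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be its positive eigenvalues, followed by zeros. Define $\hat r_n$ as the smallest minimizer over $p\ge1$ of

$$J_n(p)=\sum_{j>p}\hat\lambda_j^2+p\,l^2.$$

Equivalently, $\hat r_n$ is the number of eigenvalues larger than $l$, or 1 if there are none.

**Theorem 2.** *There are universal constants $A$ and $n_0$ with the following property. Let $n\ge n_0$ and $m^6n^{-1/2}\le l\le1/m$. For every finite mixture $Q$, of any order $r$,*

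$$P(\hat r_n>r)\le\exp(-nl^2/m^{10}).$$

*If $r=1$, or if $r\ge2$ and $h(Q)\ge m^Al$, the same bound holds for $P(\hat r_n\ne r)$.*

**Corollary 1.** *Take $l=m^6n^{-1/2}$. Then $\hat r_n\to r$ almost surely for every finite mixture. For a universal $A'$ and every $Q$ of order $r\ge2$,*

$$P(\hat r_n\neq r)\le e^{-(\log n)^2}\quad\text{whenever}\quad n\ge h(Q)^{-2}\big[\log\{10/h(Q)\}\big]^{A'}.$$

These bounds should be compared with the classical two-point inequality.

**Proposition 1.** *Suppose that an estimator $\tilde r_n$ overestimates the order with probability at most $\alpha$ at every finite mixture. Then, for every $Q$ of order $r\ge2$,*

$$\alpha+P(\tilde r_n\ne r)\ge\tfrac12\exp\{-2nh(Q)^2\}.$$

*Remarks.*

(a) The competitor $\tilde r_n$ may be designed for $Q$. For both error probabilities to be at most $1/8$, it still needs $n\ge h(Q)^{-2}/3$. The estimator of Corollary 1 is the same for all $Q$.

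(b) Given $h$ such that $l=hm^{-A}$ is admissible, Theorem 2 bounds the error by $\exp(-nh^2/m^{2A+10})$ whenever $h(Q)\ge h$. By Proposition 1, this exponent is optimal up to a power of $\log n$ at every $Q$ with $h(Q)=h$.

(c) The values of $A$ and $n_0$ given by the proofs are large. The tuning was chosen to simplify the analysis and is not a numerical recommendation.

## 3. Examples

### 3.1. A formula for the difficulty of a mixture

If $Q$ has order $r$, the non-zero eigenvalues of $T_Q$ are those of the $r\times r$ matrix

$$\Gamma_{ij}=(w_iw_j)^{1/2}e^{-(\theta_i-\theta_j)^2/8}\int\varphi\Big(x-\frac{\theta_i+\theta_j}2\Big)q(x)^{-1/2}\,dx. \tag{3}$$

Since $\varepsilon_{r-1}=\lambda_{\min}(\Gamma)$, the sample size needed at $Q$ is $\lambda_{\min}(\Gamma)^{-2}$, up to a power of $\log\{30r/\lambda_{\min}(\Gamma)\}$.

### 3.2. A rare and distant population

Let $\mu=(1-w)\delta_0+w\delta_\theta$ with $w\le1/2$. As $\theta\to\infty$, (3) gives $\lambda_2\to(8\pi)^{1/4}w^{1/2}$. Up to logarithmic factors, $1/w$ observations are therefore enough.

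In contrast, a Toeplitz matrix of trigonometric moments of $\mu$, scaled to have trace 1, has second eigenvalue at most $w$. This reaches the level $n^{-1/2}$ only when $n\ge w^{-2}$, which explains the denominator in (1).

### 3.3. Separated populations in any number

Let $\mathcal S(w,\Delta)$ be the set of mixtures, of any order $r\ge2$, whose weights are at least $w$ and whose means are at least $\Delta$ apart.

**Proposition 2.** *Let $0<\Delta\le1$ and $0<w\le\Delta^3/21$. With $B=\{\Delta^{-1}\log(1/w)\}^C$ for a universal $C$,*

$$B^{-1}\,w\,e^{-2\pi^2/\Delta^2}\le\inf_{Q\in\mathcal S(w,\Delta)}h(Q)\le B\,w\,e^{-2\pi^2/\Delta^2}.$$

Up to a power of $\Delta^{-1}\log(1/w)$, the sample size $w^{-2}\exp(4\pi^2/\Delta^2)$ is thus sufficient over $\mathcal S(w,\Delta)$, and it is necessary in the sense of Remark (a). This regime lies outside the condition $K^{1/2}\Delta\le1$ of Gassiat and Naulet (2026). The left inequality uses the frequency threshold of Ingham (1936). See Moitra (2015) for that threshold in super-resolution, and Qiao *et al.* (2022) for Fourier estimation of separated means.

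## 4. Further considerations

### 4.1. A logarithmic factor is necessary

The factor $m^A$ in Theorem 2 is not claimed to be sharp. However, no estimator attains the two-point bound within a constant at all mixtures.

**Proposition 3.** *There is $c>0$ such that, for every sequence of estimators $\tilde r_n$,*

$$\liminf_{n\to\infty}\ \sup\big\{P_Q(\tilde r_n\ne r):\ h(Q)^2\ge c\,n^{-1}\log n\big\}\ge\tfrac12.$$

### 4.2. Other models

Formula (1) makes sense in $\mathbb R^2$, but Theorem 1 does not extend to that case.

**Proposition 4.** *Let $Q$ be the equally weighted mixture of the four standard Gaussian distributions in $\mathbb R^2$ with means $(\pm d,\pm d)$. As $d\to0$, we have $\lambda_4=O(d^4)$, whereas $h_3(Q)\ge cd^3$ for some $c>0$.*

The obstruction is the familiar absence of Gauss quadrature in several variables. We do not know whether another explicit criterion is nearly optimal at every planar mixture. Unknown variances and non-Gaussian kernels are not treated here.

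## 5. Proofs

The upper bound in Theorem 1 has three steps. We choose $p$ points so that the corresponding square roots of Gaussian densities nearly span all the others (Lemma 3). We show that passing to the densities and their derivatives squares the error (Lemma 2). A quadrature rule then removes the derivatives and makes the weights positive (Lemma 4). Lemma 5 combines the three.

### 5.1. Notation and elementary bounds

The letters $C,c$ denote positive universal constants, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$ when applied to functions. Let $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small universal constant. Put

$$\rho=q+\eta,\quad\Lambda=\log(1/\eta),\quad N=\lceil40\Lambda\rceil,\quad\delta=1/\Lambda,\quad\kappa=(\delta/N)^2,\quad R=20(\Lambda/\kappa)^{1/2},$$

and $\omega_\theta(x)=\exp(-\kappa^{1/2}|x-\theta|)$, $I_k=[k,k+1)$. We write $a\preccurlyeq b$ for $a\le\Lambda^Cb$.

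For $z\in\mathbb C$ let

$$v_z(x)=\psi(x-z)\rho(x)^{-1/4},\qquad V_z(x)=v_z(x)^2=\varphi(x-z)\rho(x)^{-1/2}.$$

For a real signed measure $\sigma$, of total variation $\|\sigma\|_1$, let

$$v_\sigma=\int v_t\,d\sigma(t),\qquad V_\sigma=\int V_t\,d\sigma(t)=q_\sigma\rho^{-1/2},\qquad T^\rho_\sigma=\int v_t\otimes v_t\,d\sigma(t).$$

We write $\varepsilon_p(T)$ for the Hilbert–Schmidt distance from $T$ to the operators of rank at most $p$. Since $T_\mu^\rho$ is $T_Q$ multiplied on both sides by a contraction, $\varepsilon_p(T^\rho_\mu)\le\varepsilon_p$.

*The weight.* We have

$$\eta\le\rho\le1,\qquad(\log\rho)''\ge-1,\qquad|(\log\rho)'|\le(2\Lambda)^{1/2}. \tag{4}$$

Indeed, $\rho(x)e^{x^2/2}$ is a sum of log-convex functions. Also $|q'|\le tq+t\varphi(t)$ for $t\ge1$, and we take $t=(2\Lambda)^{1/2}$. The middle inequality in (4) gives

$$\frac{e^{-(x-y)^2/8}}{\{\rho(x)\rho(y)\}^{1/4}}\le\frac{e^{-(x-y)^2/16}}{\rho\{(x+y)/2\}^{1/2}},\qquad\text{and hence}\qquad\|T^\rho_\sigma\|_{HS}\le3\|V_\sigma\|. \tag{5}$$

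That inequality and (5) remain true for $\eta=0$.

Let $a(x)=x+\frac12(\log\rho)'(x)$, so that $|a(x)-x|\le\Lambda^{1/2}$. The function $y\mapsto\log V_{a(x)}(y)$ has second derivative at most $-1/2$ and is stationary at $y=x$. Moreover, $V_z(y)e^{(z-x)^2/2}$ depends on $z$ only through the factor $e^{z(y-x)}$. Therefore

$$\big|V_z(y)e^{(z-x)^2/2}\big|\le C\rho(x)^{-1/2}e^{-(y-x)^2/8}\qquad\text{if }|\operatorname{Re}z-a(x)|\le1. \tag{6}$$

*Polynomial approximation.* Let $u=\sigma*\psi$, and let $u_x$ be its Taylor polynomial of degree $N$ at $x$. Cauchy's estimates on a disc of radius 2 give

$$|u(z)-u_x(z)|\le\eta^{20}\int e^{-(t-x)^2/8}\,d|\sigma|(t),\qquad|z-x|\le1. \tag{7}$$

Let $\mu_k$ be the restriction of $\mu$ to $I_k$. Gauss quadrature gives a positive measure $\nu_k$ on $I_k$ with at most $N$ atoms and the same moments up to degree $2N-1$. The same Taylor estimate, now in the variable $\theta$, gives

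$$|q_{\mu_k}(x)-q_{\nu_k}(x)|\le\eta^{20}\mu(I_k)e^{-(x-k)^2/8}. \tag{8}$$

This is local moment matching, as in Zhang (2009).

*Return to the Hellinger distance.* Let $\nu$ be a positive measure with at most $p$ atoms and any total mass. Then

$$h_p(Q)^2\le4d_H(q,q_\nu)^2\le8\|V_{\mu-\nu}\|^2+4\int_{\{q<\eta,\ q_\nu<\eta\}}|q-q_\nu|. \tag{9}$$

For the first inequality, normalizing $\nu$ moves $\sqrt{q_\nu}$ by $|\nu(\mathbb R)^{1/2}-1|\le d_H(q,q_\nu)$; the case $\nu=0$ is trivial. For the second, $(\sqrt q+\sqrt{q_\nu})^2\ge\rho/2$ outside the set displayed.

Finally, if a positive measure $\nu$ has at most $p$ atoms and $\|q_\nu\|\preccurlyeq1$, each of its masses is $\preccurlyeq1$. Treating the atoms one at a time gives

$$\int\min(\eta,q_\nu)\le\sum_k\min\big(\eta,\sup_{I_k}q_\nu\big)\preccurlyeq p\eta. \tag{10}$$

### 5.2. Two lemmas on entire functions

**Lemma 1.** *Let $\theta\in\mathbb R$, let $M\ge0$ be a bounded measurable function, and let $G$ be entire. Suppose that*

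$$\big|G(z)e^{(z-x)^2/4}\big|^2\le(1+|z-\theta|^2)^3M(x)\rho(x)^{-1/2}\quad\text{whenever }\operatorname{Re}z=a(x).$$

*Then, for every finitely supported signed measure $\sigma$,*

$$\Big|\int G(t)e^{-\kappa(t-\theta)^2/8}\,d\sigma(t)\Big|^2\preccurlyeq\Big(\int M\omega_\theta\Big)\Big(\int v_\sigma^2\,\omega_\theta+\eta^{39}\|\sigma\|_1^2\Big).$$

*Proof.* Put $F(z)=G(z)e^{-\kappa(z-\theta)^2/8}$ and $\beta=(1+\kappa)/4$. The map $a$ is onto, so $|F(x+ib)|$ is at most a polynomial in $(x,b)$ times $\exp\{-\kappa(x-\theta)^2/8+(\beta-\kappa/8)b^2\}$. This justifies the integrations and the change of contour below. By the mean value property,

$$F(t)=\frac\beta\pi\int e^{-\beta(x-t)^2}\gamma(x)\,dx,\qquad\gamma(x)=\int F(x+ib)e^{-\beta b^2}db=\frac1i\int_{\operatorname{Re}z=x}F(z)e^{\beta(z-x)^2}dz.$$

Move the contour to $\operatorname{Re}z=a$, where $a=a(x)$. As $\kappa(a-x)^2\le1$, the integrand at $a+ib$ has modulus at most

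$$C\{1+(a-\theta)^2+b^2\}^{3/2}\,e^{-\kappa\{(a-\theta)^2+b^2\}/8}\,M(x)^{1/2}\rho(x)^{-1/4}.$$

Hence $|\gamma|\preccurlyeq M^{1/2}\rho^{-1/4}\omega_\theta$. With $u^\sharp(x)=\int e^{-\beta(x-t)^2}d\sigma(t)$, the Cauchy–Schwarz inequality gives

$$\Big|\int F\,d\sigma\Big|^2\preccurlyeq\Big(\int M\omega_\theta\Big)\int(u^\sharp)^2\rho^{-1/2}\omega_\theta. \tag{11}$$

It remains to compare $u^\sharp$ with $u=\sigma*\psi$. If $Y$ is centred Gaussian with variance $2\kappa/(1+\kappa)$, a Gaussian integral gives

$$u^\sharp(x)=(2\pi)^{1/4}(1+\kappa)^{-1/2}\,\mathrm E\,u(x+iY).$$

Let $s=\sup_{|t-x|\le\delta}|u_x(t)|+\eta^{20}\|\sigma\|_1$, the supremum being over real $t$. For all real $y$,

$$|u(x+iy)|\le s\exp(N|y|/\delta+y^2/4).$$

For $|y|\le1$ this follows from (7) and Bernstein's bound $|P(iy)|\le e^{N|y|}\sup_{[-1,1]}|P|$ for polynomials of degree $N$. For $|y|>1$ it follows from $|u(x+iy)|\le\|\sigma\|_1e^{y^2/4}$ and $\eta^{-20}\le e^N$.

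Since $N/\delta=\kappa^{-1/2}$, we obtain $|u^\sharp(x)|\le Cs$. A polynomial of degree $N$ satisfies $\sup_IP^2\le(N+1)^2|I|^{-1}\int_IP^2$ on any interval $I$. With (7), this gives

$$u^\sharp(x)^2\preccurlyeq\int_{x-\delta}^{x+\delta}u^2+\eta^{40}\|\sigma\|_1^2.$$

Insert this in (11). The result follows because $\rho\ge\eta$, $\int\omega_\theta\preccurlyeq1$, and both $\rho$ and $\omega_\theta$ vary by a bounded factor on intervals of length $2\delta$. □

We next use the following form of the extension theorem of Ohsawa and Takegoshi (1987).

(OT) *If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(\theta)>-\infty$, there is an entire function $F$ with $|F(\theta)|^2=e^{\Phi(\theta)}$ and $\int_{\mathbb C}|F|^2e^{-\Phi}(1+|z-\theta|^2)^{-3}\le C$, where $C$ is universal.*

To deduce it from the version for bounded domains, take the extension $F_0$ on the unit disc about $\theta$, and a smooth cut-off $\chi$ supported in that disc and equal to 1 near $\theta$. Solve $\bar\partial U=F_0\bar\partial\chi$ with weight $\Phi+2\log|z-\theta|$, by Hörmander (1990, Theorem 4.4.2). Then $U(\theta)=0$, and $F=\chi F_0-U$ has the required properties.

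**Lemma 2.** *Let $S\subset\mathbb R$ be finite and let $g\in L^2(\mathbb R)$. Suppose that $f(z)=\int gV_z$ satisfies $f=f'=0$ on $S$. Put $M_g(x)=\int|g(y)|e^{-(x-y)^2/8}dy$. For every real $\theta\notin S$ and every signed measure $\sigma$ on $S\cup\{\theta\}$,*

$$\sigma(\{\theta\})^2\,|f(\theta)|\preccurlyeq\Big(\int M_g\omega_\theta\Big)\big(\|v_\sigma\|^2+\eta^{39}\|\sigma\|_1^2\big).$$

*Proof.* We may assume $f(\theta)\ne0$. The entire function $f$ need not have an entire square root, but (OT) provides a substitute. Let $P(z)=\prod_{s\in S}(z-s)$, apply (OT) to $\Phi=\log|f/P^2|$, and put $G=PF$. Then $G$ vanishes on $S$, $|G(\theta)|^2=|f(\theta)|$, and

$$\int_{\mathbb C}\frac{|G|^2}{|f|}(1+|z-\theta|^2)^{-3}\le C.$$

Let $\operatorname{Re}z=a(x)$. By (6), $|f(\zeta)e^{(\zeta-x)^2/2}|\le CM_g(x)\rho(x)^{-1/2}$ for $|\zeta-z|\le1$. The sub-mean value inequality gives

$$\big|G(z)e^{(z-x)^2/4}\big|^2\le\frac1\pi\int_{|\zeta-z|\le1}\frac{|G(\zeta)|^2}{|f(\zeta)|}\,\big|f(\zeta)e^{(\zeta-x)^2/2}\big|\le C(1+|z-\theta|^2)^3M_g(x)\rho(x)^{-1/2}.$$

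Apply Lemma 1. The integral on its left side equals $\sigma(\{\theta\})G(\theta)$. □

### 5.3. Construction of the approximating mixture

Call a positive measure $\mu'=\sum_iw_i\delta_{\theta_i}$ *sparse* if its mass is at most 1, it has at most $N$ atoms in each $I_k$, and it has at most $\eta^{-4}$ atoms in all. In that case $\sum_i\omega_{\theta_i}\preccurlyeq1$ uniformly on $\mathbb R$.

The vectors $y_i=w_i^{1/2}v_{\theta_i}$ are linearly independent. For a set $U$ of indices, let $\Gamma_U$ be the Gram matrix of $(y_i)_{i\in U}$. The eigenvalues of the full Gram matrix are the non-zero eigenvalues of $T^\rho_{\mu'}$.

**Lemma 3.** *Let $\mu'$ be sparse and $U$ non-empty. Suppose that each $y_j$, $j\in U$, is at squared distance at least $\tau$ from the span of $\{y_i:i\in U,\ 0<|\theta_i-\theta_j|\le R\}$. Then $\tau\preccurlyeq\lambda_{\min}(\Gamma_U)+\eta^{35}$.*

*Proof.* Choose a unit vector $g_j$ orthogonal to that span, with $\langle g_j,y_j\rangle\ge\tau^{1/2}$. Put $G_j(z)=\int g_jv_z$. Taking square roots in (6) shows that $G_j$ satisfies the hypothesis of Lemma 1 with $M=C$. On the real line, $|G_j|\le\eta^{-1/4}$.

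Let $b$ be a unit eigenvector for $\lambda_{\min}(\Gamma_U)$ and let $\sigma=\sum_{i\in U}b_iw_i^{1/2}\delta_{\theta_i}$. Then $\|\sigma\|_1\le1$ and $\|v_\sigma\|^2=\lambda_{\min}(\Gamma_U)$. Since $e^{-\kappa R^2/8}=\eta^{50}$,

$$\Big|\int G_j(t)e^{-\kappa(t-\theta_j)^2/8}d\sigma(t)-b_j\langle g_j,y_j\rangle\Big|\le\eta^{49}.$$

Lemma 1 gives $\tau b_j^2\preccurlyeq\int v_\sigma^2\omega_{\theta_j}+\eta^{39}$. Sum over $j\in U$. □

The next proof uses classical facts on Chebyshev systems (Karlin and Studden 1966, Chapters I and II). A space of exponential polynomials with $k$ real exponents, counted with multiplicity, has dimension $k$. Its non-zero members have at most $k-1$ real zeros, counted with multiplicity. A non-zero continuous function orthogonal to this space, for a positive weight, changes sign at least $k$ times. Finally, for a Chebyshev system of $2p$ functions on a compact interval, every finite positive measure has the same $2p$ integrals as some positive measure with at most $p$ atoms.

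**Lemma 4.** *Let $\mu'$ be positive and finitely supported, let $S\subset\mathbb R$ have $p\ge0$ points, and let $W$ be the span of $\{V_s,\partial_sV_s:s\in S\}$. There is a positive measure $\nu$ with at most $p$ atoms such that $\|V_{\mu'-\nu}\|\le\operatorname{dist}(V_{\mu'},W)$.*

*Proof.* We may assume that $p\ge1$ and that $\mu'$ has more than $p$ atoms. We have $V_t(x)=e^{-t^2/2}e^{tx}V_0(x)$ and $W=V_0\mathcal E$, where $\mathcal E$ is the span of $\{e^{sx},xe^{sx}:s\in S\}$.

A non-zero $g\in W$ has fewer than $2p$ sign changes, so it cannot be orthogonal to $V_t$ for $2p$ distinct values of $t$. The functions $t\mapsto\langle g,V_t\rangle$, $g\in W$, therefore form a Chebyshev space of dimension $2p$. Hence there is a positive $\nu$ with at most $p$ atoms such that $D=V_{\mu'-\nu}$ is orthogonal to $W$.

The function $D/V_0$ is a non-zero exponential sum with at least $2p$ sign changes and at most $p$ negative coefficients. By Descartes' rule of signs, it has exactly $2p$ zeros $z_1<\dots<z_{2p}$, all simple, and its coefficients change sign exactly $2p$ times. The last coefficient is then positive, so $D>0$ to the right of $z_{2p}$.

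For $t\notin S$, subtract from $e^{tx}$ its interpolant in $\mathcal E$ at the points $z_k$, and call the difference $E_t$. It has these $2p$ simple zeros and no others. Apply to $E_t$ the operators $d/dx-s$ in turn, twice for each $s\in S$. By Rolle's theorem and the bound on the number of zeros, each step leaves exactly one zero fewer, and the new zeros interlace the old ones. Each step therefore preserves the sign near $+\infty$. The final function is $\prod_{s\in S}(t-s)^2e^{tx}>0$, so $E_t$ has the same sign as $D$ everywhere.

It follows that $\langle D,V_t\rangle=e^{-t^2/2}\langle D,V_0E_t\rangle\ge0$ for $t\notin S$, while $\langle D,V_t\rangle=0$ for $t\in S$. As $\nu$ is positive and $D\perp W$,

$$\|D\|^2=\langle D,V_{\mu'}\rangle-\langle D,V_\nu\rangle\le\langle D,V_{\mu'}\rangle\le\|D\|\operatorname{dist}(V_{\mu'},W).\qquad\square$$

**Lemma 5.** *For every sparse $\mu'$ and every $p\ge0$, there is a positive measure $\nu$ with at most $p$ atoms such that $\|V_{\mu'-\nu}\|\preccurlyeq\varepsilon_p(T^\rho_{\mu'})+\eta^{30}$.*

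*Proof.* Assume that $\mu'$ has more than $p$ atoms. Following the maximal volume principle (Goreinov and Tyrtyshnikov 2001), choose a set $S$ of $p$ indices maximizing $\det\Gamma_S$, an empty determinant being 1. We identify $S$ with the corresponding set of atoms.

For $i\notin S$, let $\tau_i=\det\Gamma_{S\cup\{i\}}/\det\Gamma_S$ be the squared distance from $y_i$ to the span of $(y_j)_{j\in S}$. Maximality has two consequences.

(a) Every $y_j$ with $j\in S\cup\{i\}$ is at squared distance at least $\tau_i$ from the span of the other $p$ vectors of that family. This squared distance is a ratio of determinants with the same numerator as $\tau_i$ and a denominator that is no larger.

(b) The coefficients $b_j$ of the projection of $y_i$ on $(y_j)_{j\in S}$ satisfy $|b_j|\le1$. Indeed, exchanging $j$ for $i$ multiplies $\det\Gamma_S$ by at least $b_j^2$.

We first bound $\sum\tau_i^2$. List the atoms outside $S$ in increasing order, and group them by their position modulo $N(\lceil2R\rceil+2)$. There are $\preccurlyeq1$ classes, and the atoms of a class are more than $2R$ apart. Order one class so that $\tau_{i_1}\ge\tau_{i_2}\ge\cdots$, and let $U=S\cup\{i_1,\dots,i_k\}$. An interval of radius $R$ contains at most one atom of the class, so by (a) Lemma 3 applies with $\tau=\tau_{i_k}$. By interlacing of eigenvalues,

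$$\tau_{i_k}\preccurlyeq\lambda_{\min}(\Gamma_U)+\eta^{35}\le\lambda_{p+k}(T^\rho_{\mu'})+\eta^{35}.$$

Squaring, and summing over $k$ and over the classes, we get

$$\sum_{i\notin S}\tau_i^2\preccurlyeq\varepsilon_p(T^\rho_{\mu'})^2+\eta^{66}. \tag{12}$$

Now let $W$ be as in Lemma 4 and let $g$ be a unit vector orthogonal to $W$. Then $f(z)=\int gV_z$ vanishes doubly on $S$. The residual of the projection in (b) is $v_{\sigma_i}$ for a measure $\sigma_i$ on $S\cup\{\theta_i\}$ satisfying

$$\sigma_i(\{\theta_i\})=w_i^{1/2},\qquad\|v_{\sigma_i}\|^2=\tau_i,\qquad\|\sigma_i\|_1\le\sum_jw_j^{1/2}\le\eta^{-2}.$$

Lemma 2 gives $w_i|f(\theta_i)|\preccurlyeq(\tau_i+\eta^{35})\int M_g\omega_{\theta_i}$. Furthermore,

$$\sum_i\Big(\int M_g\omega_{\theta_i}\Big)^2\preccurlyeq\int M_g^2\sum_i\omega_{\theta_i}\preccurlyeq\|M_g\|^2\le C.$$

By the Cauchy–Schwarz inequality and (12),

$$\langle g,V_{\mu'}\rangle=\sum_{i\notin S}w_if(\theta_i)\preccurlyeq\varepsilon_p(T^\rho_{\mu'})+\eta^{30}.$$

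The supremum of the left side over $g$ is $\operatorname{dist}(V_{\mu'},W)$. Lemma 4 completes the proof. □

### 5.4. Proof of Theorem 1

Take $\eta=\eta_0\{\varepsilon_p^2/(9p)\}^2$. Then $\eta\le\eta_0$, $\Lambda\le CL$ and $p\eta^{1/2}\le\varepsilon_p^2$. As $L>2$, it suffices to prove $h_p\preccurlyeq\varepsilon_p\preccurlyeq h_p$.

*Upper bound.* Delete the $\mu_k$ of mass at most $\eta^3$. Together they contribute a density bounded by $C\eta^3$, with integral at most 1. Replace each remaining $\mu_k$ by $\nu_k$ from (8). This gives a sparse $\mu'$ with $\|V_{\mu-\mu'}\|\le C\eta$. By (5), $\varepsilon_p(T^\rho_{\mu'})\le\varepsilon_p+C\eta$.

Lemma 5 now gives a positive $\nu$ with at most $p$ atoms and $\|V_{\mu-\nu}\|\preccurlyeq\varepsilon_p$. Since $\rho\le1$, we also have $\|q_\nu\|\preccurlyeq1$. By (9) and (10),

$$h_p^2\preccurlyeq\varepsilon_p^2+Q(q<\eta). \tag{13}$$

To bound the last term, let $\mathcal D=\{q<3\eta\}$ and let $T'$ be the compression of $T_Q$ to $L^2(\mathcal D)$. By (2) and the Cauchy–Schwarz inequality, its kernel is at most $\{q(x)q(y)\}^{1/4}\le(3\eta)^{1/2}$. By (5) it is also at most $e^{-(x-y)^2/16}$. Schur's test, applied to the geometric mean of these two bounds, gives $\|T'\|_{op}^2\le C\eta^{1/2}$. Hence

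$$\|T'\|_{HS}^2\le p\|T'\|_{op}^2+\varepsilon_p^2\le C\varepsilon_p^2.$$

Let $\mathrm E_x$ denote expectation under the conditional law of the mean $\theta$ given $X=x$. Let $\mathcal G=\{x:\mathrm E_xe^{|\theta-x|}\le1/\eta\}$. Markov's inequality gives $Q(\mathcal G^c)\le4\eta$. For $x\in\mathcal G$ and $|s|\le\delta$, Jensen's inequality gives

$$q(x+s)/q(x)=e^{-s^2/2}\,\mathrm E_xe^{s(\theta-x)}\in[e^{-2},e].$$

If in addition $q(x)<\eta$, then $x+s\in\mathcal D$ and $T_Q(x,x+s)^2\ge cq(x)$. Thus $\|T'\|^2_{HS}\ge c\delta\,Q(\mathcal G\cap\{q<\eta\})$. We conclude that $Q(q<\eta)\preccurlyeq\varepsilon_p^2$, and (13) gives $h_p\preccurlyeq\varepsilon_p$.

*Lower bound.* Let $\nu=\sum_i\alpha_i\delta_{s_i}$ be a probability with at most $p$ atoms, and put $g=|\sqrt q-\sqrt{q_\nu}|$. In order to use (5), we delete the atoms that make $q_\nu/q$ too large.

Let $\mathcal B=\{q_\nu>4q\}$ and $F_i(x)=\alpha_i\varphi(x-s_i)q(x)^{-1/2}$. Since $(\log F_i)''\le-1/2$, each $F_i$ has a unique mode $\xi_i$, and $F_i(x)\le F_i(b)e^{-(x-b)^2/4}$ whenever $b$ lies between $\xi_i$ and $x$. Put

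$$\Psi(x)=\sup_{b\in\partial\mathcal B}q(b)^{1/2}e^{-(x-b)^2/4},$$

with $\Psi=0$ if $\partial\mathcal B$ is empty.

Fix $x$, and consider the indices $i$ for which exactly one of $x,\xi_i$ belongs to $\mathcal B$. For each of them, the nearest point of $\partial\mathcal B$ on the left or on the right of $x$ lies between $x$ and $\xi_i$. Since $\sum_iF_i=4\sqrt q$ on $\partial\mathcal B$, the sum of $F_i(x)$ over these indices is at most $8\Psi(x)$.

Let $\nu'$ retain the atoms with $\xi_i\notin\mathcal B$. Outside $\mathcal B$ we have $|q_\nu-q|/\sqrt q\le3g$, and on $\mathcal B$ we have $\sqrt q\le g$. In both cases

$$|q_{\nu'}-q|/\sqrt q\le3g+8\Psi.$$

The operator $T^q_{\nu'}$ has rank at most $p$. Thus (5), with $q$ in place of $\rho$, gives $\varepsilon_p\le9\|g\|+24\|\Psi\|$.

We have $\|\Psi\|^2\le C\sum_k\sup_{b\in\partial\mathcal B\cap I_k}q(b)$. As $q\le q_\nu$ on $\partial\mathcal B$, the points with $q(b)<\eta$ contribute $\preccurlyeq p\eta$, by (10). If $q(b)\ge\eta$, apply the last bound in (4) to both $q+\eta$ and $q_\nu+\eta$. It shows that $g^2\ge q(b)/2$ within distance $c\Lambda^{-1/2}$ of $b$, so $q(b)\preccurlyeq\int_{b-1}^{b+1}g^2$. Altogether,

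$$\varepsilon_p^2\le\Lambda^C(\|g\|^2+p\eta).$$

For $\eta_0$ small, $\Lambda^Cp\eta\le\varepsilon_p^2/2$. Taking the infimum over $\nu$ gives $\varepsilon_p\preccurlyeq h_p$. □

### 5.5. Proof of Theorem 2 and Corollary 1

The data determine $q$ only down to a level $\eta$ slightly above $1/n$. The next lemma shows that this is enough, whatever the order.

**Lemma 6.** *If $Q$ has order $r\ge2$ and $0<\eta\le\eta_0$, then $h(Q)\preccurlyeq\lambda_r(T^\rho_\mu)+\eta^{1/2}$.*

*Proof.* If some weight is at most $\eta$, delete that atom. If some $I_k$ contains more than $N$ atoms, apply (8) there. In either case the order decreases and $q$ changes by at most $\eta$ in $L^1$. Since $d_H^2$ is at most the $L^1$ distance, (9) gives the result.

Otherwise $\mu$ is sparse. Apply Lemma 3 to the set of all indices. There is $j$ such that the squared distance $\tau$ from $y_j$ to the span of its neighbours within distance $R$ satisfies $\tau\preccurlyeq\lambda_r(T^\rho_\mu)+\eta^{35}$. Let $\mu'$ be the restriction of $\mu$ to $[\theta_j-R,\theta_j+R]$. It has $k\preccurlyeq1$ atoms, and $\varepsilon_{k-1}(T^\rho_{\mu'})=\lambda_k(T^\rho_{\mu'})\le\tau$.

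Lemma 5 gives a positive $\nu$ with at most $k-1$ atoms and $\|V_{\mu'-\nu}\|\preccurlyeq\lambda_r(T^\rho_\mu)+\eta^{30}$. In particular $\|q_\nu\|\preccurlyeq1$. Apply (9) to the positive measure $\mu-\mu'+\nu$, which has at most $r-1$ atoms. The last integral in (9) is at most $\int\min(\eta,q_{\mu'+\nu})\preccurlyeq\eta$, by (10). □

*Proof of Theorem 2.* Take $\eta=l^2$. For $n_0$ large we have $\eta\le\eta_0$ and $\Lambda\le m$. Put $y=nl^2/m^9\ge m^3$, and let $Q_n$ be the empirical measure.

Apply Bernstein's inequality to the intervals whose end-points are quantiles of $Q$ of orders $j/n$. Any other interval lies between two of these, with an error of at most $2/n$ in probability. Hence, outside an event of probability at most $2(n+1)^2e^{-y}\le\exp(-nl^2/m^{10})$,

$$|Q_n(I)-Q(I)|\le C\big[\{yQ(I)/n\}^{1/2}+y/n\big]\quad\text{for all intervals }I. \tag{14}$$

We assume (14) from now on.

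The kernel $K$ reproduces polynomials of degree $m$. It is bounded by $(m+1)^2/2$ and has total variation at most $Cm^3$. Cauchy's estimate gives $|q^{(k)}|\le k!$, so the bias of $\hat q$ is at most $(m+1)^2m^{-m-1}\le1/n$. By (4), $Q([x-1/m,x+1/m])\le C\rho(x)$. Integrating by parts and using (14), we obtain for all $x$ and $n\ge n_0$

$$|\hat q(x)-q(x)|\le Cm^4\big[\{y\rho(x)/n\}^{1/2}+y/n\big]+1/n\le l\rho(x)^{1/2}/100. \tag{15}$$

In particular $|\hat\rho-\rho|\le\rho/100$.

Define $H$ as $\hat H$, keeping $\hat\rho$, but with $q$ in place of $\hat q$ in the numerator and without the restriction to a band. By (2), $H$ is non-negative on $\ell^2(\mathbb Z)$ and has rank at most $r$. By (5) and (15),

$$|\hat H_{ij}-H_{ij}|\le m^{-4}e^{-(x_i-x_j)^2/16}\big(l/99+2\cdot\mathbf 1_{\{|x_i-x_j|>m\}}\big).$$

Summing along rows gives $\|\hat H-H\|_{op}\le l/2$. By Weyl's inequality, $\hat r_n\le r$, with equality if $r=1$ or $\lambda_r(H)>2l$.

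It remains to compare $H$ with $T^\rho_\mu$. For a unit vector $b\in\mathbb R^r$, let $\sigma=\sum_jb_jw_j^{1/2}\delta_{\theta_j}$ and $u=\sigma*\psi$. Then $\|\sigma\|_1\le1$, and

$$\lambda_r(T^\rho_\mu)=\min_b\int u^2\rho^{-1/2},\qquad\lambda_r(H)=\min_b\ m^{-4}\sum_iu(x_i)^2\hat\rho(x_i)^{-1/2}.$$

Partition $\mathbb R$ into intervals $I$ of length $2\delta$. A polynomial of degree $N$ satisfies Markov's inequality $\sup_I|P'|\le N^2\delta^{-1}\sup_I|P|$. Since $m^{-4}N^2/\delta\le1/2$ for $n\ge n_0$, it follows that $\sup_I|P|\le2\max_{x_i\in I}|P(x_i)|$. Apply this to the polynomial in (7) at the centre of each $I$, use (4), and sum over the intervals. We get

$$\lambda_r(T^\rho_\mu)\le Cm^4\lambda_r(H)+C\eta^{39}.$$

If $r\ge2$ and $\lambda_r(H)\le2l$, Lemma 6 now gives $h(Q)<m^Al$ for a universal $A$. This proves the theorem. □

*Proof of Corollary 1.* The error bound is $e^{-m^2}$, which is summable, and $h=h(Q)>0$ by Theorem 1. The condition of Theorem 2 is $n\ge h^{-2}m^{2A+12}$. It holds when $n\ge h^{-4}$ and $n$ exceeds a universal constant. If $n<h^{-4}$, then $m\le5\log(10/h)$. As $\log(10/h)>1.9$, a large enough $A'$ covers both cases. □

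### 5.6. Proofs of the propositions

*Proof of Proposition 1.* Deleting the lightest atom and normalizing shows that $h(Q)^2\le2-\sqrt2<1$. Let $Q'$ have order less than $r$ and lie at distance $d\le1$ from $Q$. The test that rejects $Q'$ when $\tilde r_n=r$ has a sum of errors at most $\alpha+P_Q(\tilde r_n\ne r)$. By Le Cam's inequality, this sum is at least $\frac12(1-d^2/2)^{2n}\ge\frac12e^{-2nd^2}$. Let $d$ tend to $h(Q)$. □

*Proof of Proposition 2.* By (3),

$$\lambda_r=\min_{b\ne0}\frac{\int u^2q^{-1/2}}{\sum_jb_j^2/w_j},\qquad u(x)=\sum_jb_j\psi(x-\theta_j).$$

Ingham's inequality states that, for $\Delta$-separated points and $s>\pi/\Delta$,

$$\int_{-s}^s\Big|\sum_jb_je^{it\theta_j}\Big|^2dt\ge cs\Big(1-\frac{\pi^2}{s^2\Delta^2}\Big)\sum_jb_j^2.$$

The Fourier transform of $\psi$ is proportional to $e^{-t^2}$, and $q\le1$. With $s^2=\pi^2/\Delta^2+1$, Plancherel's formula gives $\lambda_r\ge c\Delta we^{-2\pi^2/\Delta^2}$ throughout $\mathcal S(w,\Delta)$. Since $r\le1/w$, the factor $L$ in Theorem 1 is at most $C\Delta^{-2}\log(1/w)$ on this class. This proves the left inequality.

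For the right inequality, let $J=\lceil9/\Delta^3\rceil$, $D=J\Delta$ and $\theta_j=j\Delta$ for $|j|\le J$. Give weight $w$ to the origin and equal weights to the other points. As $(2J+1)w\le1$, this mixture belongs to $\mathcal S(w,\Delta)$. It satisfies $q(x)\ge c\Delta^3e^{-(|x|-D)_+^2/2}$. Take $b_j=(-1)^je^{-\Delta^2\theta_j^2/4}$. We claim that

$$|u(x)|\le C\Delta^{-3}e^{-\pi^2/\Delta^2}e^{-(|x|-D)_+^2/4}.$$

For $|x|\le D$, Poisson's summation formula bounds the sum over all $j\in\mathbb Z$ by $C\Delta^{-1}\exp[-\pi^2/\{\Delta^2(1+\Delta^2)\}]$. The terms with $|j|>J$ contribute at most $C\Delta^{-1}e^{-\Delta^2D^2/4}$. For $|x|>D$ and $|j|\le J$, use

$$\Delta^2\theta_j^2+(x-\theta_j)^2\ge\Delta^2D^2/2+(|x|-D)^2.$$

Since $\Delta^2D^2/8\ge\pi^2/\Delta^2$, the claim follows. Hence $\lambda_r\le w\int u^2q^{-1/2}\le C\Delta^{-10}we^{-2\pi^2/\Delta^2}$, and Theorem 1 applies. □

*Proof of Proposition 3.* Let $n$ be large, $k=\lceil n^{1/2}\rceil$ and $d^4=k\log k/(2n)$. Let $Q_0$ have means $D,2D,\dots,kD$ with equal weights. Obtain $Q_j$ by splitting the $j$th atom equally between $jD-d$ and $jD+d$. Write $q_0,q_j$ for the densities. We let $D\to\infty$ with $n$ fixed.

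The integral $\int(q_i-q_0)(q_j-q_0)/q_0$ tends to zero for $i\ne j$. For $i=j$ it is at most $(\cosh d^2-1)/k\le d^4/k$. The chi-square divergence of $k^{-1}\sum_{j\ge1}Q_j^{\otimes n}$ from $Q_0^{\otimes n}$ is therefore at most $k^{-1}e^{nd^4/k}+o(1)=k^{-1/2}+o(1)$. The orders of $Q_0$ and $Q_j$ differ. For large $D$, every estimator thus errs with probability at least $1/2-k^{-1/4}$ under one of these mixtures.

It remains to bound $h(Q_j)$ from below for $0\le j\le k$. If a mixing measure has no atom within $D/8$ of some $iD$, its mixture is at squared distance at least $c/k-o(1)$ from $Q_j$. This settles $j=0$. For $j\ge1$, the only other measures with at most $k$ atoms have exactly one atom in each of these windows. For them the squared distance is at least

$$k^{-1}\inf_{\alpha,s}d_H\{g,\alpha\varphi(\cdot-s)\}^2-o(1),\qquad g=\tfrac12\{\varphi(\cdot-d)+\varphi(\cdot+d)\}.$$

The functional $f\mapsto\int f-e^{1/2}|\int e^{ix}f(x)\,dx|$ is Lipschitz on $L^1$. It vanishes at $\alpha\varphi(\cdot-s)$ and equals $1-\cos d$ at $g$. Since $\|f-g\|_1\le d_H(f,g)\{2+d_H(f,g)\}$, the infimum is at least $cd^4$. Hence $h(Q_j)^2\ge cn^{-1}\log n$ for large $D$. □

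*Proof of Proposition 4.* The operator is the tensor square of the one-dimensional operator for $\frac12(\delta_{-d}+\delta_d)$. The latter has rank 2. Its density is at least $e^{-d^2/2}\varphi$, so its second eigenvalue is at most

$$C\int\{\psi(x-d)-\psi(x+d)\}^2\varphi(x)^{-1/2}dx=O(d^2).$$

Thus $\lambda_4=O(d^4)$.

Suppose that $d_H(q,q_\nu)=o(d^3)$ along a sequence $d\to0$, for probabilities $\nu$ with at most three atoms. Put $\xi_k=\sin\theta_k/\sin d$, where $\theta_1,\theta_2$ are the coordinates of $\theta$. Every trigonometric moment of a mixing measure is the expectation of a bounded function of the observation. The moments of $(\xi_1,\xi_2)$ under $\nu$, up to degree 3, therefore converge to those of two independent random signs.

It follows that $(1,\xi_1,\xi_2)$ is an asymptotically orthonormal basis of $L^2(\nu)$. In this basis, the coordinates of $\xi_1^2$ and of $\xi_2^2$ tend to $(1,0,0)$, and those of $\xi_1\xi_2$ tend to zero. So $\langle\xi_1^2,\xi_2^2\rangle\to1$ and $\langle\xi_1\xi_2,\xi_1\xi_2\rangle\to0$. These two numbers are equal, a contradiction. □
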